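\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{hyp}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Supp}{\operatorname{Supp}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}

\title{Point Identification of Fixed Effects Binary Choice Models with Generalized Logistic Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study fixed effects binary choice models in which the odds of the error distribution are a weighted sum of $\tau$ exponentials. With known exponents, continuous regressors and $T=\tau+1$ periods, Davezies, D'Haultf\oe uille and Mugnier (2023) confine the slope to at most $T!-1$ proportional values. We prove that the slope, including its scale, and the exponents are point identified for every distribution of the fixed effect when $T\geq2\tau$. For almost all exponents, it suffices that $T$ satisfy the Ledermann bound of factor analysis, which asks for about $\tau+\sqrt{2\tau}$ periods. The regressors may have small, non-overlapping supports and include time dummies, and the weights may be individual specific. In this generality, our number of periods is exactly minimal. We also replace $T!-1$ by the sharp bound $T-1$, and show that for almost all exponents and every $T>\tau$, the GMM bound is the semiparametric efficiency bound.
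\end{abstract}

\section{Introduction}

This paper asks how many periods are needed to identify a binary choice model with fixed effects and non-logistic errors. For each individual, the data consist of $(Y_t,X_t)_{t=1,\dots,T}$, where
\begin{equation}\label{eq:model}
Y_t=\one\{X_t'\beta_0+\gamma-\varepsilon_t\geq0\}
\end{equation}
and the fixed effect $\gamma$ may depend on the regressors in any way. With i.i.d.\ logistic errors, two periods are enough (Rasch, 1960). With two periods and bounded regressors, no other distribution guarantees identification (Chamberlain, 2010). Davezies, D'Haultf\oe uille and Mugnier (2023, hereafter DDM), extending an example of Johnson (2004), find that $T=\tau+1$ periods yield a moment condition free of $\gamma$ when the cdf of the errors satisfies
\begin{equation}\label{eq:odds}
\frac{F_w(u)}{1-F_w(u)}=\sum_{j=1}^\tau w_j\exp(\lambda_{0j}u),\qquad w_j>0,\quad 1=\lambda_{01}<\dots<\lambda_{0\tau}.
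\end{equation}
Their main identification result (Theorem 2.5) takes $\lambda_0$ as known. If all regressors are continuous and the supports of two periods overlap, the moment condition has at most $T!-1$ solutions (two if $T=3$), all proportional to $\beta_0$. With suitable discrete regressors, it has finitely many. The scale of $\beta_0$ is therefore left undetermined, unless one restricts the distribution of $\gamma$, as in an earlier version of their paper. Unknown exponents and time dummies are not covered.

\medskip
We show that $(\beta_0,\lambda_0)$ is point identified, whatever the distribution of $\gamma$, if $T\geq2\tau$. If the exponents are linearly independent over $\mathbb Q$, as almost all are, it is enough to have
\begin{equation}\label{eq:Tstar}
T\geq T^*(\tau):=\min\left\{2\tau,\ \left\lceil\tau+\tfrac12+\sqrt{2\tau+\tfrac14}\,\right\rceil\right\}.
\end{equation}
One continuous regressor suffices for both results, and no overlap is needed. The weights $w$ may even differ across individuals. In this model the threshold is exact: identification can fail whenever $T<T^*(\tau)$. In DDM's narrower model, with common weights and known exponents, we show that $\tau+1$ periods do not suffice for any $\tau\geq2$, even if the whole likelihood is used. The minimal number of periods there is thus $\tau+O(\sqrt\tau)$ for almost all exponents, and it equals four when $\tau=2$.

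\medskip
We add two complements. First, when $T=\tau+1$, DDM's moment condition has at most $T-1$ solutions, and this bound is attained. Second, DDM prove semiparametric efficiency of GMM for $T=3$ and ask whether it extends to $T>3$. We give a positive answer for almost all exponents. We also show that the information matrix, which they assume nonsingular, is always so once $T\geq T^*(\tau)$.

\medskip
Like DDM, we rely on functional differencing (Bonhomme, 2012). Writing choice probabilities as moments of a reweighted distribution of the fixed effects is familiar from logit models; see Dobronyi et al.\ (2021). Manski (1987) and Zhu (2022) identify the direction of $\beta_0$ without specifying the errors, but need the index to increase over time for some individuals and decrease for others, which we do not. Our argument goes through factor analysis, and the second term in \eqref{eq:Tstar} is the bound of Ledermann (1937). Shapiro (1985) and Bekker and ten Berge (1997) relate this bound to the local and global identification of generic factor models. Their theorems do not apply here, because our loadings are exponentials and the second moments of our factors are arbitrary, possibly singular.

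\medskip
Section \ref{sec:id} presents the moment conditions and the identification results. Section \ref{sec:gmm} deals with efficiency, and Section \ref{sec:concl} concludes. The appendix contains the proofs.

\section{Identification}\label{sec:id}

\subsection{The model and moment conditions}

Let $Y=(Y_1,\dots,Y_T)'$ and $X=(X_1',\dots,X_T')'$, with $X_t\in\R^K$. The integer $\tau$ is known. The parameter $\theta=(b,\lambda)$ ranges over
$$\Theta:=\R^K\times\{\lambda\in\R^\tau:1=\lambda_1<\dots<\lambda_\tau\},$$
and $\theta_0=(\beta_0,\lambda_0)$ is its true value. For $A\subset\{1,\dots,T\}$ and $G\in\R^T$, we write $\one_A$ for the indicator vector of $A$ and $G^A:=\prod_{t\in A}G_t$.

\begin{hyp}[Binary choice]\label{as:basic}
Equation \eqref{eq:model} holds with $\beta_0\neq0$.
\end{hyp}

\begin{hyp}[Generalized logistic errors]\label{as:F}
There is an unobserved random vector $w\in(0,\infty)^\tau$ such that, given $(X,\gamma,w)$, the $\varepsilon_t$ are i.i.d.\ with the cdf $F_w$ in \eqref{eq:odds}.
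\end{hyp}

DDM's model is the case where $w$ is nonrandom and $\lambda_0$ is known. Their second type of distribution reduces to this one upon replacing $(Y_t,X_t)$ by $(1-Y_t,-X_t)$.

\medskip
Let $V(x;\theta)$ be the $T\times\tau$ matrix with entries $\exp(\lambda_jx_t'b)$, and let $\alpha:=(w_j\exp(\lambda_{0j}\gamma))_{j\leq\tau}$. The vector of an individual's odds is $G:=V(X;\theta_0)\alpha$, and
\begin{equation}\label{eq:prob}
\P(Y=\one_A|X,\alpha)=\frac{G^A}{\prod_t(1+G_t)}.
\end{equation}
Let $\mathcal A(x;\theta)$ be the set of pairs $(A,\ell)$ such that $\ell\in\ker V(x;\theta)'$ and $\ell_t=0$ for all $t\in A$. To such a pair we attach the function
$$m_{A,\ell}(y):=\sum_{t\notin A}\ell_t\,\one\{y=\one_{A\cup\{t\}}\}.$$
These functions are explicit. For a set $J$ of $\tau+1$ periods, let $\ell^J(x;\theta)\in\ker V(x;\theta)'$ be the vector, supported on $J$, of signed maximal minors of the rows of $V(x;\theta)$ indexed by $J$. When the $x_t'b$ are distinct, the $\ell^J$ with $J\cap A=\emptyset$ span all the $\ell$ such that $(A,\ell)\in\mathcal A(x;\theta)$. If $T=\tau+1$, only $A=\emptyset$ and $J=\{1,\dots,T\}$ remain, and we obtain DDM's moment function.

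\begin{prop}\label{prop:mom}
Suppose that Assumptions \ref{as:basic}--\ref{as:F} hold.
\begin{enumerate}
\item For all $(A,\ell)\in\mathcal A(x;\theta_0)$, $\E[m_{A,\ell}(Y)|X=x,\gamma,w]=0$.
\item Let $w$ be nonrandom and the $\lambda_{0j}$ be linearly independent over $\mathbb Q$. If $\E[\phi(Y)|X=x,\gamma=g]=0$ for at least $\binom{T+\tau}{\tau}$ values of $g$, then $\phi$ is a linear combination of the $m_{A,\ell}$ with $(A,\ell)\in\mathcal A(x;\theta_0)$.
\end{enumerate}
\end{prop}

The first part amounts to applying DDM's Theorem 2.3 to some periods while holding the other outcomes fixed. For identification, we only use trajectories with one or two successes. Accordingly, let $\Theta_I$ be the set of $\theta\in\Theta$ such that, for almost all $x$,
\begin{equation}\label{eq:ThetaI}
\E[m_{A,\ell}(Y)|X=x]=0\quad\text{for all }(A,\ell)\in\mathcal A(x;\theta)\text{ with }|A|\leq1.
\end{equation}
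By Proposition \ref{prop:mom}, $\Theta_I$ contains every $\theta$ that generates the law of $(Y,X)$ for some distribution of $(\gamma,w)$ given $X$.

\subsection{Necessary and sufficient numbers of periods}

We consider two alternative conditions on the regressors.

\begin{hyp}\label{as:disc}
For each $k\leq K$, with positive probability, the $k$th regressor takes $T$ distinct values over time and all the other regressors are zero at all periods.
\end{hyp}

\begin{hyp}\label{as:cont}
We have $X_t=(C_t',Z_t')'$ and $\beta_0=(\beta_0^{c\prime},\beta_0^{z\prime})'$, where $Z_t$ may be absent, and:
\begin{enumerate}
\item $C:=(C_1,\dots,C_T)$ has a Lebesgue density given $Z:=(Z_1,\dots,Z_T)$, and $\beta_0^c\neq0$.
\item If $Z_1'h=\dots=Z_T'h$ almost surely, then $h=0$.
\end{enumerate}
\end{hyp}

Assumption \ref{as:disc} is DDM's condition for discrete regressors. Assumption \ref{as:cont} allows $Z_t$ to contain binary variables and time dummies, and the supports of $C_1,\dots,C_T$ to be small and disjoint. To go below $2\tau$ periods, we add the following condition.

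\begin{hyp}\label{as:gen}
\begin{enumerate}
\item The numbers $\lambda_{01},\dots,\lambda_{0\tau}$ are linearly independent over $\mathbb Q$.
\item The law of $w$ given $X=x$ is dominated by a $\sigma$-finite measure $\rho$ that does not depend on $x$.
\end{enumerate}
\end{hyp}

The first part excludes a null set of exponents. The second holds trivially in DDM's model. It also holds if $w$ is discrete, independent of $X$, or continuously distributed given $X$. Neither part restricts the law of $\gamma$ given $(X,w)$, and neither is imposed on the rival values of $\theta$. Our main result is the following.

\begin{thm}\label{thm:main}
Suppose that Assumptions \ref{as:basic}--\ref{as:F} hold. Then $\Theta_I=\{\theta_0\}$, so that $\beta_0$ and $\lambda_0$ are point identified, in each of the following cases:
\begin{enumerate}
\item Assumption \ref{as:disc} holds and $T\geq2\tau$.
\item Assumption \ref{as:cont} holds and $T\geq2\tau$.
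\item Assumptions \ref{as:cont}--\ref{as:gen} hold and $T\geq T^*(\tau)$.
\end{enumerate}
If $w$ is nonrandom, Assumption \ref{as:cont} may be replaced by the condition that $\Supp(X)$ has a nonempty interior.
\end{thm}

The last condition is weaker than DDM's condition for continuous regressors, so the theorem gives point identification in both of their designs. For $\tau=1,2,3,4,5,6,10$ and $100$, the threshold $T^*(\tau)$ equals $2,4,6,8,9,10,15$ and $115$.

\medskip
The idea behind the third case is as follows. Write $V=V(x;\theta_0)$ and $\tilde V=V(x;\theta)$. The probabilities of the trajectories with two successes are the off-diagonal entries of a matrix $V\Gamma V'$, where $\Gamma$ is a second moment matrix of $\alpha$. As in factor analysis, the diagonal is unobserved. If $\theta\in\Theta_I$, then for some diagonal $D$, the columns of $V\Gamma V'-D$ lie in the column space of $\tilde V$. We show that the Ledermann bound $(T-\tau)^2\geq T+\tau$ forces $D=0$. A second moment then vanishes, so the odds of \emph{each individual}, and not only their average, must be compatible with $\theta$. A scalar fixed effect cannot achieve this unless $\theta=\theta_0$.

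\medskip
The next result shows that these numbers of periods cannot be reduced. We say that \emph{the scale is not identified} if the law of $(Y,X)$ is also generated by a model satisfying Assumptions \ref{as:basic}--\ref{as:F} with slope $\kappa\beta_0$, for some $\kappa>1$.

\begin{thm}\label{thm:nec}
Let $\tau\geq2$ and $\beta_0\neq0$. In each case below, there is a data generating process that satisfies Assumptions \ref{as:basic}, \ref{as:F} and \ref{as:cont} and has the stated properties, and for which the scale is not identified.
\begin{enumerate}
\item $T<T^*(\tau)$ and Assumption \ref{as:gen} holds.
\item $T<2\tau$ and either one of the two parts of Assumption \ref{as:gen}, chosen in advance, holds.
\item $T\leq\tau+1$, $\lambda_0$ is any given vector satisfying Assumption \ref{as:gen}.1, $w$ is nonrandom, and the rival model has the same $(\lambda_0,w)$.
\end{enumerate}
\end{thm}

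Thus $T\geq T^*(\tau)$ is necessary and sufficient for identification under all the processes satisfying Assumptions \ref{as:basic}, \ref{as:F}, \ref{as:cont} and \ref{as:gen}. If either part of Assumption \ref{as:gen} is dropped, the exact threshold becomes $2\tau$. The examples in the first two cases use individual-specific weights. The third case lies within DDM's model.

\subsection{The identified set with $\tau+1$ periods}

Let $T=\tau+1$, let $\lambda_0$ be known, and write $\ell(x;b):=\ell^{\{1,\dots,T\}}(x;(b,\lambda_0))$. The set studied by DDM is
$$B:=\left\{b\neq0:\ \E\left[m_{\emptyset,\ell(X;b)}(Y)\,\middle|\,X\right]=0\text{ a.s.}\right\}.$$

\begin{thm}\label{thm:count}
Suppose that Assumptions \ref{as:basic}--\ref{as:F} hold, $T=\tau+1$ and $\Supp(X)$ has a nonempty interior. Then $|B|\leq T-1$. Moreover, for any $\beta_0\neq0$, $\lambda_0$ and nonrandom $w$, if $X$ is uniform on a small enough ball centered at $0$, then $|B|=T-1$ for some distribution of $\gamma$ given $X$.
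\end{thm}

For $T=3$ this is DDM's bound. For $T=4,5,6$, it replaces $23,119,719$ by $3,4,5$. The design in the second statement satisfies their overlap condition, so the bound is also sharp under their assumptions.

\section{GMM and efficiency bounds}\label{sec:gmm}

In this section $w$ is nonrandom and $\lambda_0$ is known, as in DDM, and $T>\tau$ is arbitrary. Let $m(y,x;b)$ stack the functions $m_{A,\ell^J(x;(b,\lambda_0))}(y)$ over all disjoint $A$ and $J$ with $|J|=\tau+1$. Define
$$R(X):=\E\left[\frac{\partial m}{\partial b'}(Y,X;\beta_0)\,\middle|\,X\right],\qquad\Omega(X):=\mathbb V[m(Y,X;\beta_0)|X],$$
and $\mathcal I:=\E[R(X)'\Omega(X)^+R(X)]$. The Moore--Penrose inverse takes care of redundant components. The matrix $\mathcal I$ is the information in the restriction $\E[m(Y,X;\beta_0)|X]=0$, so its inverse is the asymptotic variance of optimal GMM (Chamberlain, 1987).

\begin{thm}\label{thm:eff}
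Suppose that Assumptions \ref{as:basic}, \ref{as:F} and \ref{as:cont} hold, $w$ is nonrandom, $T>\tau$ and $\E\|X\|^2<\infty$. Then $\mathcal I$ is finite, and:
\begin{enumerate}
\item If Assumption \ref{as:gen}.1 holds and $|\Supp(\gamma|X)|\geq\binom{T+\tau}{\tau}$ almost surely, then $\mathcal I$ is the semiparametric efficient information for $\beta_0$, whether or not $w$ is known.
\item If $T\geq2\tau$, or if Assumption \ref{as:gen}.1 holds and $T\geq T^*(\tau)$, then $\mathcal I$ is nonsingular for every distribution of $\gamma$ given $X$.
\end{enumerate}
\end{thm}

With $T=\tau+1$, the first part says that DDM's single moment condition is efficient. For $T=3$, the required number of support points is ten, as in their Theorem 3.1, which also covers rational $\lambda_{02}\neq2$. The argument needs some condition on $\lambda_0$. If $\lambda_{0j}=j$, the $G^A$ are polynomials of degree at most $\tau T$ in $e^\gamma$. There are then at least $2^T-\tau T-1$ independent moment functions, hence at least three when $T=\tau+1=4$.

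\section{Conclusion}\label{sec:concl}

The slope and the exponents of the generalized logit model are point identified without restricting the fixed effect. With a continuous regressor, $2\tau$ periods always suffice, and $T^*(\tau)$ periods suffice under Assumption \ref{as:gen}. Both numbers are minimal when the weights may vary across individuals.

\medskip
Two questions remain. With common weights and rationally independent exponents, we only locate the minimal number of periods between $\tau+2$ and $T^*(\tau)$, and these differ for $\tau\geq3$. We also do not describe all the moment conditions, or the efficiency bound, for rationally dependent exponents.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Ardila, F. and Boocher, A. (2016), `The closure of a linear space in a product of lines', \emph{Journal of Algebraic Combinatorics} 43, 199--235.
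\item Bekker, P. A. and ten Berge, J. M. F. (1997), `Generic global identification in factor analysis', \emph{Linear Algebra and its Applications} 264, 255--263.
\item Bonhomme, S. (2012), `Functional differencing', \emph{Econometrica} 80, 1337--1385.
\item Chamberlain, G. (1987), `Asymptotic efficiency in estimation with conditional moment restrictions', \emph{Journal of Econometrics} 34, 305--334.
\item Chamberlain, G. (2010), `Binary response models for panel data: Identification and information', \emph{Econometrica} 78, 159--168.
\item Davezies, L., D'Haultf\oe uille, X. and Mugnier, M. (2023), `Fixed effects binary choice models with three or more periods', \emph{Quantitative Economics} 14. Theorem numbers refer to arXiv:2009.08108.
\item Dobronyi, C., Gu, J., Kim, K. and Russell, T. (2021), `Identification of dynamic panel logit models with fixed effects', arXiv:2104.04590.
\item Johnson, E. G. (2004), `Identification in discrete choice models with fixed effects', Working paper, Bureau of Labor Statistics.
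\item Ledermann, W. (1937), `On the rank of the reduced correlational matrix in multiple-factor analysis', \emph{Psychometrika} 2, 85--93.
\item L\"owner, K. (1934), `\"Uber monotone Matrixfunktionen', \emph{Mathematische Zeitschrift} 38, 177--216.
\item Manski, C. F. (1987), `Semiparametric analysis of random effects linear models from binary panel data', \emph{Econometrica} 55, 357--362.
\item P\'olya, G. and Szeg\H o, G. (1976), \emph{Problems and Theorems in Analysis II}, Springer.
\item Rasch, G. (1960), \emph{Probabilistic Models for Some Intelligence and Attainment Tests}, Danmarks Paedagogiske Institut.
\item Shapiro, A. (1985), `Identifiability of factor analysis: Some results and open problems', \emph{Linear Algebra and its Applications} 70, 1--7.
\item van der Vaart, A. W. (2000), \emph{Asymptotic Statistics}, Cambridge University Press.
\item Wilkie, A. J. (1996), `Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function', \emph{Journal of the American Mathematical Society} 9, 1051--1094.
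\item Zhu, Y. (2022), `New possibilities in identification of binary choice models with fixed effects', arXiv:2206.10475.
\end{list}}

\appendix
\section{Proofs of the results}

Throughout, $r:=T-\tau$, $e_t$ is the $t$th coordinate vector and $\col$ denotes the column space. We write $V=V(x;\theta_0)$ and $\tilde V=V(x;\theta)$. For $T>\tau$, $T$ is at least the second term in \eqref{eq:Tstar} if and only if
\begin{equation}\label{eq:led}
r(r+1)/2\geq T.
\end{equation}
Let $\mu_x(d\alpha):=\prod_t(1+G_t)^{-1}\P(d\alpha|X=x)$. This measure is equivalent to the law of $\alpha$ given $X=x$. It integrates polynomials of degree at most $T$, since $\alpha_j\leq G_t/V_{tj}$ for every $t$. By \eqref{eq:prob}, for any $\ell$ vanishing on $A$,
\begin{equation}\label{eq:mu}
\P(Y=\one_A|X=x)=\int G^Ad\mu_x,\qquad\E[m_{A,\ell}(Y)|X=x]=\int G^A\,\ell'V\alpha\,d\mu_x.
\end{equation}
We freely use two standard facts. A nonzero real analytic function vanishes only on a null set, which is countable in dimension one. Exponentials of distinct linear forms are linearly independent over the polynomials. We also need Descartes' rule of signs (P\'olya and Szeg\H o, 1976, Part V, Problem 77).

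\begin{lem}\label{lem:desc}
If $\zeta_1<\dots<\zeta_n$ and $a\neq0$, the number of real zeros of $v\mapsto\sum_ka_ke^{\zeta_kv}$, counted with multiplicity, is at most the number of sign changes of $(a_1,\dots,a_n)$.
\end{lem}

In particular, all maximal minors of $V(x;\theta)$ are nonzero when the $x_t'b$ are distinct.

\subsection{Proposition \ref{prop:mom}}

By \eqref{eq:prob}, the expectation in the first part equals $G^A\ell'V\alpha/\prod_t(1+G_t)=0$.

For the second part, let $f(G):=\sum_A\phi(\one_A)G^A$. The polynomial $\alpha\mapsto f(V\alpha)$ has at most $\binom{T+\tau}{\tau}$ monomials. Substituting $\alpha_j=w_je^{\lambda_{0j}g}$ turns them into exponentials of $g$ with distinct exponents. By Lemma \ref{lem:desc}, $f$ vanishes on $\col V$.

It remains to show that a polynomial $f$ that is affine in each variable and vanishes on a subspace $\mathcal V\subset\R^T$ is a sum of terms $G^A\ell'G$, with $\ell\in\mathcal V^\perp$ vanishing on $A$. This is a consequence of Theorem 1.3 of Ardila and Boocher (2016). We give a direct induction on $T$, the case $T=0$ being trivial.

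The polynomial $f(\cdot,0)$ vanishes on $\{v:(v,0)\in\mathcal V\}$, whose orthogonal complement is the projection of $\mathcal V^\perp$ on the first $T-1$ coordinates. By the induction hypothesis, we may subtract terms of the required form and assume that $f=G_Tf_1(G_1,\dots,G_{T-1})$. If $e_T\in\mathcal V^\perp$, we are done. Otherwise $f_1$ vanishes on the projection of $\mathcal V$. We then apply the induction hypothesis to $f_1$ and multiply by $G_T$.

\subsection{Theorem \ref{thm:main}}

We begin with two lemmas. Values of $X_t$ are written $x_t=(c_t,z_t)$, and $b$ is split into $(b^c,b^z)$.

\begin{lem}\label{lem:diag}
Suppose that Assumption \ref{as:gen}.1 and \eqref{eq:led} hold, $r\geq1$ and $\beta_0^c\neq0$. Fix $\theta$ and $(z_1,\dots,z_T)$ such that the $x_t'b$ are distinct for some $c=(c_1,\dots,c_T)$. Then, for Lebesgue-almost all $c$, the only diagonal matrix $D$ such that $\ell'D\tilde\ell=0$ for all $\ell\in\ker V'$ and $\tilde\ell\in\ker\tilde V'$ is $D=0$.
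\end{lem}

\paragraph{First step: enlarging the set of matrices.}
Row $t$ of $(V,\tilde V)$ is the componentwise exponential of $Lc_t+o_t$, where $o_t\in\R^{2\tau}$ is fixed and $Lc_t:=(\lambda_0\,c_t'\beta_0^c,\ \lambda\,c_t'b^c)$. Let
$$\mathcal L:=\{v\in\R^{2\tau}:k'v=0\text{ for all }k\in\mathbb Z^{2\tau}\text{ such that }k'L=0\}.$$
For $y=(y_1,\dots,y_T)\in\mathcal L^T$, let $(V(y),\tilde V(y))$ have rows $\exp(y_t+o_t)$.

Any polynomial in the entries of $(V,\tilde V)$ that vanishes for all $c$ also vanishes on $\mathcal L^T$. Indeed, it is a linear combination of functions $\exp(\sum_tk_t'y_t)$ with integer vectors $k_t$. Its coefficients must sum to zero within each group of terms sharing the same $(k_t'L)_t$, and the functions in a group coincide on $\mathcal L^T$.

The projection of $\mathcal L$ on the first $\tau$ coordinates has a rational basis and contains $\lambda_0$. By Assumption \ref{as:gen}.1, it is $\R^\tau$. Hence, by moving $y_t$, we can move row $t$ of $V(y)$ in any direction, while only row $t$ of $\tilde V(y)$ changes.

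\paragraph{Second step: a smooth family of relations.}
Let $N$ be the $T\times r$ matrix whose columns are the vectors of signed minors $\ell^J$ of $V$, for $J=\{1,\dots,\tau,\tau+i\}$ and $i\leq r$. Define $\tilde N$ likewise from $\tilde V$, and let $n_t'$ and $\tilde n_t'$ denote their rows. Let $O\subset\mathcal L^T$ be the open set where all maximal minors of $V$ and $\tilde V$ are nonzero. It contains $(Lc_t)_t$ for almost all $c$. On $O$, the columns of $N$ and $\tilde N$ are bases of $\ker V'$ and $\ker\tilde V'$. A nonzero element of either kernel has at most $r-1$ zero entries, so any $r$ rows of $N$, or of $\tilde N$, are linearly independent.

Since $N'\diag(d)\tilde N=\sum_td_tn_t\tilde n_t'$, we must show that the $T$ matrices $n_t\tilde n_t'$ are linearly independent for almost all $c$. Suppose not. Dependence is expressed by the vanishing of polynomials in $(V,\tilde V)$. By analyticity and the first step, it then holds on all of $\mathcal L^T$.

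Choose a point of $O$ at which $\mathcal S:=\operatorname{span}\{n_t\tilde n_t':t\leq T\}$ has maximal dimension. This dimension is less than $T$ and is constant nearby. So there is a smooth diagonal matrix $D(y)\neq0$ such that $N'D\tilde N=0$ near this point.

\paragraph{Third step: differentiating the relation.}
The relation gives $D\tilde N=VP$ and $DN=\tilde VQ$ for some $\tau\times r$ matrices $P$ and $Q$. Any $r$ of the matrices $n_t\tilde n_t'$ are independent, so $D$ has more than $r$ nonzero entries. Thus $D\tilde N$, and therefore $P$, has rank $r$.

Fix $t$ and $p\in\R^\tau$. Move $y_t$ so that the derivative of $V$ is $\dot V=e_tp'$. Then $\dot{\tilde V}=e_tq'$ for some $q$. Differentiating $N'V=0$ and $\tilde V'\tilde N=0$ gives $\dot N'V=-n_tp'$ and $\tilde V'\dot{\tilde N}=-q\tilde n_t'$. Differentiating $N'D\tilde N=0$ then gives
$$N'\dot D\tilde N=-\dot N'VP-Q'\tilde V'\dot{\tilde N}=n_t(P'p)'+(Q'q)\tilde n_t'.$$
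The left-hand side lies in $\mathcal S$, and $P'p$ is an arbitrary vector of $\R^r$. Hence, for $1\leq i<j\leq r$, $\mathcal S$ contains a matrix $F_{ij}=n_i\tilde n_j'+v_{ij}\tilde n_i'$ with $v_{ij}\in\R^r$. It also contains $F_{jj}:=n_j\tilde n_j'$.

These $r(r+1)/2$ matrices are linearly independent. To see this, suppose that $\sum_{i\leq j}a_{ij}F_{ij}=0$, and let $j$ be the largest index with some $a_{ij}\neq0$. Because $\tilde n_1,\dots,\tilde n_r$ is a basis, the vector multiplying $\tilde n_j'$ must vanish. This vector is $\sum_{i\leq j}a_{ij}n_i$, which is nonzero. Therefore $\dim\mathcal S\geq r(r+1)/2\geq T$, a contradiction. Lemma \ref{lem:diag} follows.

\begin{lem}\label{lem:ident}
Suppose that the conditions of Case 2 or Case 3 of Theorem \ref{thm:main} hold. Let $f:\R^K\to\R^\tau$ be real analytic, and let $U=U(x)$ have rows $f(x_t)'$. Let $\theta$ be such that the $X_t'b$ are almost surely distinct, and put $g(x_t):=(e^{\lambda_jx_t'b})_{j\leq\tau}$. Assume that for almost all $x$,
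\begin{equation}\label{eq:star}
\int G^A\,\ell'U\alpha\,d\mu_x=0\quad\text{for all }(A,\ell)\in\mathcal A(x;\theta)\text{ with }|A|\leq1.
\end{equation}
Then, for almost all $x$, there are $a\in(0,\infty)^\tau$, $\tilde a\in\R^\tau$ and a period $t$ such that
\begin{equation}\label{eq:ident}
Ua=\tilde V\tilde a\qquad\text{and}\qquad f(\cdot,z_t)'a\equiv g(\cdot,z_t)'\tilde a.
\end{equation}
\end{lem}

To prove this, call a solution $(a,\tilde a)$ of $Ua=\tilde V\tilde a$ \emph{accidental} if the identity in \eqref{eq:ident} holds for no $t$. The sets of regressors and weights for which accidental solutions exist are projections of locally closed sets. They are thus Borel, which justifies our uses of Fubini's theorem.

\paragraph{First step: $T\geq2\tau$.}
Taking $A=\emptyset$ in \eqref{eq:star} shows that there is a solution with $a=\int\alpha\,d\mu_x\in(0,\infty)^\tau$. It suffices to show that, given $(z_1,\dots,z_T)$, almost no $c$ admits an accidental solution.

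Let $\mathcal N_t\subset\R^{2\tau}$ be the space of solutions of the first $t$ equations. Given $c_1,\dots,c_{t-1}$, there are two possibilities. Either every element of $\mathcal N_{t-1}$ satisfies the identity at period $t$, and then no solution is accidental. Or $\dim\mathcal N_t<\dim\mathcal N_{t-1}$ for almost all $c_t$. If the dimension drops at every period, then $\mathcal N_T=\{0\}$, and $0$ is not accidental.

\paragraph{Second step: if $T<2\tau$, then $U\alpha\in\col\tilde V$ almost surely.}
In this case, Assumption \ref{as:gen} and \eqref{eq:led} hold. Let $\Gamma:=\int\alpha\alpha'd\mu_x$. With $A=\{s\}$, \eqref{eq:star} says that the linear form $\ell\mapsto(V\Gamma U'\ell)_s$ on $\ker\tilde V'$ vanishes whenever $\ell_s=0$. It therefore equals $d_s\ell_s$ for some $d_s$. With $D=\diag(d)$, we get
$$V\Gamma U'\ell=D\ell\qquad\text{for all }\ell\in\ker\tilde V'.$$
The left-hand side is orthogonal to $\ker V'$, so $D=0$ for almost all $x$ by Lemma \ref{lem:diag}. Since $V$ has full column rank, $\Gamma U'\ell=0$. Hence $\int(\ell'U\alpha)^2d\mu_x=0$ for all $\ell\in\ker\tilde V'$, which is the claim.

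\paragraph{Third step: this solution is almost surely not accidental.}
Note that \eqref{eq:led} implies $T\geq\tau+2$. Fix $(z_1,\dots,z_T)$ and $w$, and let $a(\gamma):=(w_je^{\lambda_{0j}\gamma})_j$. For almost all $(c_1,\dots,c_\tau)$, the first $\tau$ equations of $Ua(\gamma)=\tilde V\tilde a$ determine $\tilde a=\tilde a(\gamma)$, an analytic function of $\gamma$. Let
$$h_t(\gamma,c_t):=f(c_t,z_t)'a(\gamma)-g(c_t,z_t)'\tilde a(\gamma).$$
If $h_{\tau+1}\equiv0$, no solution of this form is accidental. Otherwise, for almost all $c_{\tau+1}$, the function $h_{\tau+1}(\cdot,c_{\tau+1})$ has countably many zeros $\gamma$. For each of them, either $h_{\tau+2}(\gamma,\cdot)\equiv0$, so that $\gamma$ does not give an accidental solution, or equation $\tau+2$ holds only for a null set of $c_{\tau+2}$.

So, for almost all $c$, no value of $\gamma$ gives an accidental solution. By Assumptions \ref{as:cont}.1 and \ref{as:gen}.2, the law of $(Z,C,w)$ is dominated by the product of the law of $Z$, Lebesgue measure and $\rho$. Together with the second step, this proves Lemma \ref{lem:ident}.

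\subsubsection*{Case 1}

Let $\theta\in\Theta_I$, fix $k$, and take a value $x$ as in Assumption \ref{as:disc} at which \eqref{eq:ThetaI} holds. With $A=\emptyset$, \eqref{eq:mu} gives $Va=\tilde V\tilde a$ for $a=\int\alpha\,d\mu_x$ and some $\tilde a$. The function
$$v\mapsto\sum_ja_je^{\lambda_{0j}\beta_{0k}v}-\sum_j\tilde a_je^{\lambda_jb_kv}$$
then has at least $2\tau$ zeros, so it vanishes identically by Lemma \ref{lem:desc}. If $\beta_{0k}=0$, the first sum is a positive constant, which forces $b_k=0$. Otherwise $\{\lambda_{0j}\beta_{0k}\}_j=\{\lambda_jb_k\}_j$. The elements of smallest absolute value give $b_k=\beta_{0k}$, and then $\lambda=\lambda_0$. Since $\beta_0\neq0$, we obtain $\theta=\theta_0$.

\subsubsection*{Cases 2 and 3}

Let $\theta\in\Theta_I$. If $x_s'b=x_t'b$ with $s\neq t$, then $(\emptyset,e_s-e_t)\in\mathcal A(x;\theta)$, so $\int(G_s-G_t)d\mu_x=0$. The odds are strictly increasing in the index, so $x_s'\beta_0=x_t'\beta_0$, an event of probability zero. Hence the $X_t'b$ are almost surely distinct. By \eqref{eq:mu}, Lemma \ref{lem:ident} applies with $U=V$.

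On the left of the identity in \eqref{eq:ident}, the $\tau$ distinct frequencies $\lambda_{0j}\beta_0^c$ have positive coefficients. Therefore $\{\lambda_{0j}\beta_0^c\}_j=\{\lambda_jb^c\}_j$. The elements of smallest norm give $b^c=\beta_0^c$, and then $\lambda=\lambda_0$. Matching coefficients gives $\tilde a_j=a_je^{-\lambda_{0j}\delta_t}$, where $\delta_s:=z_s'(b^z-\beta_0^z)$. Row $s$ of $Va=\tilde V\tilde a$ now reads
$$\sum_ja_je^{\lambda_{0j}x_s'\beta_0}\left(1-e^{\lambda_{0j}(\delta_s-\delta_t)}\right)=0.$$
All the terms have the same sign, so $\delta_s=\delta_t$ for all $s$. This holds for almost all $x$, and Assumption \ref{as:cont}.2 yields $b^z=\beta_0^z$.

Finally, suppose that $w$ is nonrandom and that $\Supp(X)$ has a nonempty interior, and take $C_t=X_t$. For a given $\theta$, we discarded three Lebesgue-null sets of $x$: ties in the true index, the exceptional set of Lemma \ref{lem:diag}, and the set with accidental solutions. All three are definable in the real exponential field, which is o-minimal (Wilkie, 1996). A definable null set is nowhere dense, so $X$ avoids their union with positive probability. As $Z_t$ is absent, one such $x$ satisfying \eqref{eq:ThetaI} is enough to give $\theta=\theta_0$.

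\subsection{Theorem \ref{thm:nec}}

Observational equivalence survives the deletion of periods, so we take the largest $T$ allowed in each case. Then $\tau+1\leq T\leq2\tau-1$. Let $u:=(x_t'\beta_0)_t$. We construct the two models for all $u$ near a point with distinct coordinates, continuously in $u$. We then take $X$ uniform on a small ball, so that Assumption \ref{as:cont} holds.

It suffices to find nonzero, compactly supported finite measures $\mu$ and $\tilde\mu$ on $(0,\infty)^\tau$ such that
\begin{equation}\label{eq:match}
\int(V\alpha)^Ad\mu=\int(\tilde V\alpha)^Ad\tilde\mu\qquad\text{for all }A.
\end{equation}
Indeed, let the laws of $\alpha$ given $X=x$ be proportional to $\prod_t(1+(V\alpha)_t)\,d\mu$ and $\prod_t(1+(\tilde V\alpha)_t)\,d\tilde\mu$. Summing \eqref{eq:match} over $A$ shows that the normalizing constants agree, and \eqref{eq:prob} then gives the same law of $Y$. In Cases 1 and 2, we set $\gamma=0$ and $w=\alpha$.

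We also use the following remark. If $\zeta_1<\tilde\zeta_1<\dots<\zeta_\tau<\tilde\zeta_\tau$, there are $a,\tilde a\in(0,\infty)^\tau$, locally continuous in $u$, such that
\begin{equation}\label{eq:mean}
\sum_ja_je^{\zeta_ju_t}=\sum_j\tilde a_je^{\tilde\zeta_ju_t},\qquad t=1,\dots,T.
\end{equation}
To see this, add fixed points to the $u_t$ to obtain $2\tau-1$ distinct points. By Lemma \ref{lem:desc}, the combinations of the $2\tau$ exponentials that vanish at these points form a line, and the nonzero ones have strictly alternating coefficients.

\subsubsection*{Case 1}

Let $N$, with rows $n_t'$, be a $T\times r$ matrix whose columns form a basis of $\ker V'$. The key is to find $\nu\in\R^T$ such that
\begin{equation}\label{eq:nu}
\sum_t\nu_tn_tn_t'=0\qquad\text{and}\qquad\sum_t\nu_tu_tn_tn_t'\ \text{ is positive definite.}
\end{equation}
This property does not depend on the choice of basis.

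\paragraph{First step: a divided difference identity.}
Let $\xi_1,\dots,\xi_{2r}$ be distinct positive numbers and $\pi_i:=\prod_{l\neq i}(\xi_i-\xi_l)$. For every nonzero real polynomial $p$ of degree less than $r$,
\begin{equation}\label{eq:loew}
\sum_i\frac{p(\xi_i)^2}{\pi_i}=0,\qquad\sum_i\frac{p(\xi_i)^2\log\xi_i}{\pi_i}=\int_0^\infty\frac{p(-y)^2}{\prod_i(\xi_i+y)}\,dy>0.
\end{equation}
This is a form of the matrix monotonicity of the logarithm (L\"owner, 1934). Both sums are divided differences of order $2r-1$, which annihilate polynomials of lower degree. For the second one, write $\log\xi=\int_0^\infty[(1+y)^{-1}-(\xi+y)^{-1}]dy$, and note that the divided difference of $\xi\mapsto p(\xi)^2/(\xi+y)$ is $-p(-y)^2/\prod_i(\xi_i+y)$.

As a consequence, \eqref{eq:nu} holds whenever $2r$ of the periods have $n_t=\omega_i(1,\xi_i,\dots,\xi_i^{r-1})'$ and $u_t=\delta\log\xi_i$, with $\omega_i\neq0$ and $\delta>0$. One takes $\nu_t=1/(\omega_i^2\pi_i)$ for these periods and $\nu_t=0$ for the others.

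\paragraph{Second step: \eqref{eq:nu} holds on an open set of $(\lambda_0,u)$.}
Let $k:=T-2r=\tau-r\geq1$. Since \eqref{eq:led} fails, $k+2r-1\geq r(r+1)/2$. Fix $1=\lambda_{01}<\dots<\lambda_{0k}$, linearly independent over $\mathbb Q$, and distinct $u_1,\dots,u_k\leq-1$. For small $\delta>0$, set $\lambda_{0,k+j}:=j/\delta$ for $j\leq r$ and $u_{k+i}:=\delta\log\xi_i$ for $i\leq2r$. Then
$$V=\begin{pmatrix}V_{11}&V_{12}\\V_{21}&V_{22}\end{pmatrix},\qquad V_{12}=O(e^{-1/\delta}),\quad V_{21}=(\xi_i^{\delta\lambda_{0j}})_{i\leq2r,\,j\leq k},\quad V_{22}=(\xi_i^j)_{i\leq2r,\,j\leq r},$$
where $V_{11}$ is a fixed invertible $k\times k$ matrix.

Let $V^0$ be $V$ with $V_{12}$ replaced by $0$. Let $N_2$ have rows $(\xi_i\pi_i)^{-1}(1,\xi_i,\dots,\xi_i^{r-1})$, so that $V_{22}'N_2=0$. A basis of $\ker V^{0\prime}$ is
$$N^0:=\begin{pmatrix}-(V_{11}')^{-1}V_{21}'N_2\\N_2\end{pmatrix}.$$
By the first step, its rows $n_t^{0\prime}$ satisfy $\sum_t\nu^0_tn^0_tn_t^{0\prime}=0$ and $\sum_t\nu_t^0u_tn_t^0n_t^{0\prime}=\delta Q_0$. Here $\nu^0$ and the positive definite matrix $Q_0$ do not depend on $\delta$.

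We now choose $\xi$ so that the $n_t^0n_t^{0\prime}$ span the symmetric $r\times r$ matrices. The last $2r-1$ of them are linearly independent, by Vandermonde's determinant. If $V_{21}$ were a free matrix, the first $k$ rows of $N^0$ would be arbitrary. Since $k+2r-1\geq r(r+1)/2$, they could be chosen to obtain a spanning family. Thus some minor $\Delta$ of order $r(r+1)/2$ of this family is a nonzero rational function of $(\xi,V_{21})$, polynomial in $V_{21}$.

Pick $\delta_0$ such that $1,\delta_0\lambda_{01},\dots,\delta_0\lambda_{0k}$ are linearly independent over $\mathbb Q$. The functions $\xi_i$ and $\xi_i^{\delta_0\lambda_{0j}}$ of $\xi$ are then algebraically independent. So $\Delta\neq0$ at $\delta=\delta_0$ for some $\xi$, which we now fix. As a function of $\delta$, $\Delta$ is entire and nonzero. Hence $|\Delta|\geq\delta^q$ for some integer $q$ and all small $\delta>0$.

As $\delta\to0$, $V^0$ converges to a matrix of full column rank. Projecting the columns of $N^0$ on $\ker V'$ therefore gives a basis $N=N^0+O(e^{-1/\delta})$. The corresponding minor is at least $\delta^q/2$ in absolute value. By Cramer's rule, there is $\nu=\nu^0+O(\delta^{-q}e^{-1/\delta})$ such that $\sum_t\nu_tn_tn_t'=0$. Moreover,
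$$\sum_t\nu_tu_tn_tn_t'=\delta Q_0+O(\delta^{-q}e^{-1/\delta}).$$
So \eqref{eq:nu} holds for a small $\delta$, which we fix. Because the $n_tn_t'$ span the symmetric matrices, \eqref{eq:nu} continues to hold near this $(\lambda_0,u)$, with $\nu$ continuous. In particular, we may take $\lambda_0$ to satisfy Assumption \ref{as:gen}.1.

\paragraph{Third step: two covariance matrices that differ only on the diagonal.}
For small $\sigma>0$, let
$$\theta:=\left((1+\sigma)\beta_0,\ \left(\frac{\lambda_{0j}+\sigma}{1+\sigma}\right)_{j\leq\tau}\right).$$
Then $\tilde V=\diag(e^{\sigma u_t})V$, and $\tilde N:=\diag(e^{-\sigma u_t})N$ is a basis of $\ker\tilde V'$. Put $D:=-\diag(\nu_te^{\sigma u_t})$. By \eqref{eq:nu} and a first-order expansion in $\sigma$, we can fix $\sigma$ so that $N'D\tilde N=0$, $D_{11}:=N'DN$ is negative definite and $D_{22}:=\tilde N'D\tilde N$ is positive definite. We also take $\sigma<\min_j(\lambda_{0,j+1}-\lambda_{0j})$.

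The two kernels then intersect trivially, so we can complete $(N,\tilde N)$ into an invertible matrix $W$. Let $D_{ij}$ be the blocks of $W'DW$, and define $\Sigma$ and $\tilde\Sigma$ by
$$W'\Sigma W=\begin{pmatrix}0&0&0\\0&D_{22}&D_{23}\\0&D_{32}&D_{33}+MI\end{pmatrix},\qquad W'\tilde\Sigma W=\begin{pmatrix}-D_{11}&0&-D_{13}\\0&0&0\\-D_{31}&0&MI\end{pmatrix}.$$
We have $\Sigma-\tilde\Sigma=D$. For large $M$, both matrices are positive semidefinite, with kernels $\ker V'$ and $\ker\tilde V'$. Hence $\Sigma=V\Gamma V'$ and $\tilde\Sigma=\tilde V\tilde\Gamma\tilde V'$, with $\Gamma$ and $\tilde\Gamma$ positive definite.

\paragraph{Fourth step: matching all the probabilities.}
There is a compactly supported density on $\R$ with the same first $T$ moments as the standard normal. To obtain one, truncate the normal density to a large interval, and add on $[-1,1]$ the polynomial of degree at most $T$ that restores the moments of order $0$ to $T$. This polynomial tends to zero as the interval grows, so the result is nonnegative. Let $\eta\in\R^\tau$ have i.i.d.\ components with this density.

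By \eqref{eq:mean}, $Va=\tilde V\tilde a$ for some positive $a$ and $\tilde a$. For small $\epsilon>0$, let $\mu$ and $\tilde\mu$ be the laws of $a+\epsilon\Gamma^{1/2}\eta$ and $\tilde a+\epsilon\tilde\Gamma^{1/2}\eta$. Both have densities with compact support in $(0,\infty)^\tau$, so Assumption \ref{as:gen}.2 holds.

The two sides of \eqref{eq:match} are unchanged if $\eta$ is replaced by a standard normal vector. By Isserlis' formula, the expected product of distinct coordinates of a Gaussian vector depends only on its mean and its off-diagonal covariances. These agree, so \eqref{eq:match} holds. Finally, $\sigma$, $M$ and $\epsilon$ can be held fixed, and the other objects chosen continuously, as $u$ varies in a small neighborhood.

\subsubsection*{Case 2}

To retain Assumption \ref{as:gen}.1, take any $\lambda_0$ satisfying it and $\theta=(\kappa\beta_0,\lambda_0)$, with $1<\kappa<\min_j\lambda_{0,j+1}/\lambda_{0j}$. The Dirac masses at the vectors $a$ and $\tilde a$ of \eqref{eq:mean} satisfy \eqref{eq:match}.

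To retain Assumption \ref{as:gen}.2, take $\lambda_{0j}=j$ and put $\xi_t=e^{u_t}$. We may then choose
$$n_t=\Big[\xi_t\prod_{s\neq t}(\xi_t-\xi_s)\Big]^{-1}(1,\xi_t,\dots,\xi_t^{r-1})'.$$
Since $T\geq2r$, the first step of Case 1 gives \eqref{eq:nu} at every $u$ with distinct coordinates, with $\nu$ continuous. The third and fourth steps apply without change.

\subsubsection*{Case 3}

Let $\ell(u)$ be the vector of signed minors of $V$, and $G(u,\gamma)$ the vector of odds. Define
$$\Pi(u,\gamma):=(G(u,\gamma)^A)_A,\qquad\mathcal H(u):=\Big\{p\in\R^{2^T}:\sum_t\ell_t(u)p_{\{t\}}=0\Big\}.$$
We have $\Pi(u,\gamma)\in\mathcal H(u)$. If $u$ has distinct coordinates, Proposition \ref{prop:mom} shows that any $\binom{T+\tau}{\tau}$ values of $\gamma$ give vectors spanning this hyperplane.

The function $\psi(\kappa,u,\gamma):=\ell(\kappa u)'G(u,\gamma)/(\kappa-1)$ extends analytically to $\kappa=1$. Fix $u^0$ with distinct coordinates, and let $\varphi(s):=\sum_t\ell_t(u^0)e^{su^0_t}$. Differentiating $\sum_t\ell_t(\kappa u^0)e^{\kappa\lambda_{0j}u_t^0}=0$ with respect to $\kappa$ gives
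$$\psi(1,u^0,\gamma)=-\sum_jw_j\lambda_{0j}\varphi'(\lambda_{0j})e^{\lambda_{0j}\gamma}.$$
By Lemma \ref{lem:desc}, the $\lambda_{0j}$ are the only zeros of $\varphi$, and they are simple. So $\varphi'(\lambda_{01})\varphi'(\lambda_{02})<0$. If $w_2$ is large enough, $\psi(1,u^0,\cdot)$ has opposite signs at $0$ and near $-\infty$.

Choose a finite set $\mathcal G$ of at least $\binom{T+\tau}{\tau}$ points on which this function takes both signs, and positive masses $\mu^0_\gamma$ such that $\sum_{\gamma\in\mathcal G}\mu_\gamma^0\psi(1,u^0,\gamma)=0$. For $(\kappa,u)$ near $(1,u^0)$, a continuous adjustment of one mass gives positive $\mu_\gamma$ such that $\sum_\gamma\mu_\gamma\psi(\kappa,u,\gamma)=0$. Hence $p:=\sum_\gamma\mu_\gamma\Pi(u,\gamma)$ belongs to $\mathcal H(\kappa u)$.

A fixed subfamily of the $\Pi(\kappa u,\gamma)$ is a basis of $\mathcal H(\kappa u)$ at $(1,u^0)$, and therefore nearby. The vector $p-\sum_\gamma\mu^0_\gamma\Pi(\kappa u,\gamma)$ belongs to this hyperplane and tends to $0$ as $(\kappa,u)\to(1,u^0)$. Expanding it in that basis gives $p=\sum_\gamma\tilde\mu_\gamma\Pi(\kappa u,\gamma)$ with all $\tilde\mu_\gamma>0$. For a fixed $\kappa>1$ close to $1$, this is \eqref{eq:match}, with the same $(\lambda_0,w)$ in both models.

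\subsection{Theorem \ref{thm:count}}

For $u\in\R^T$ with distinct coordinates, consider the invertible linear map that sends $(f(u_t))_t$ to the scaled divided differences $(k!\,f[u_1,\dots,u_{k+1}])_{k=0}^\tau$. Let $v(s,u)$ be the image of $(e^{su_t})_t$. It extends continuously to all $u$, with $v(s,0)=(1,s,\dots,s^\tau)'$.

For $\kappa\neq0$ and $u$ near $0$, the vectors $v(\kappa\lambda_{0j},u)$ span a hyperplane $H(\kappa,u)$ that is continuous in $u$. A normal vector to $H(\kappa,0)$ is the list of coefficients of $s\mapsto\prod_j(s-\kappa\lambda_{0j})$. These are $1,\kappa,\dots,\kappa^\tau$, multiplied by nonzero constants. Hence, for up to $T$ distinct nonzero values $\kappa_i$, the normals to the $H(\kappa_i,u)$ are linearly independent when $u$ is small.

\paragraph{a. The upper bound.}
Suppose that $B$ contains distinct points $b_1,\dots,b_T$. Choose $h\in\R^K$ such that the numbers $\kappa_i:=h'b_i$ are distinct and nonzero. Take $x_t=u_th$, where $u$ is small and has distinct coordinates. By the above, the hyperplanes $\col V(x;(b_i,\lambda_0))$ have independent normals. The analytic function $x\mapsto\det[\ell(x;b_1),\dots,\ell(x;b_T)]$ is thus nonzero on a dense open set, which contains $X$ with positive probability. But the nonzero vector $(\P(Y=e_t|X))_t$ is almost surely orthogonal to every $\ell(X;b_i)$, a contradiction.

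\paragraph{b. Sharpness.}
Let $\alpha(\gamma):=(w_je^{\lambda_{0j}\gamma})_j$ and $\gamma_i:=i-M$ for $i\leq\tau$. The $\alpha(\gamma_i)$ form a basis of $\R^\tau$. Put $a:=\sum_i\alpha(\gamma_i)$. The vector $\sum_ja_jv(\lambda_{0j},0)$ lies in $H(\kappa,0)$ if and only if
$$q(\kappa):=\sum_ja_j\prod_k(\lambda_{0j}-\kappa\lambda_{0k})=0.$$
As $M\to\infty$, $q/a_1$ tends to $\prod_k(1-\kappa\lambda_{0k})$. For large $M$, $q$ therefore has $\tau$ distinct positive roots $\kappa_1,\dots,\kappa_\tau$, one of which is $1$.

For small $u$, $\bigcap_iH(\kappa_i,u)$ is a line in $H(1,u)$ that depends continuously on $u$. It is spanned by $\sum_ja_j(u)v(\lambda_{0j},u)$, where $a(\cdot)$ is continuous and $a(0)=a$. Thus $a(u)=\sum_i\mu_i(u)\alpha(\gamma_i)$, with all $\mu_i(u)>0$.

Now let $u=(x_t'\beta_0)_t$, and take $\P(\gamma=\gamma_i|X=x)$ proportional to $\mu_i(u)\prod_t(1+(V\alpha(\gamma_i))_t)$. Then $(\P(Y=e_t|X=x))_t$ is proportional to $Va(u)$. For almost all $x$, this vector lies in $\col V(x;(\kappa_i\beta_0,\lambda_0))$ for every $i$. So $B$ contains the $T-1$ points $\kappa_i\beta_0$.

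\subsection{Theorem \ref{thm:eff}}

As in DDM, we start from the model in which $\gamma$ is observed. Its likelihood is smooth, its score for $\beta$ is bounded in norm by $\lambda_{0\tau}\sum_t\|X_t\|$, and its score for $w_j$ is bounded by $T/w_j$. It is therefore differentiable in quadratic mean. The scores $S_\beta$ and $S_w$ of the observed model are the conditional expectations of these scores given $(Y,X)$ (van der Vaart, 2000, Lemmas 7.6 and 25.34).

Write $m=m(Y,X;\beta_0)$. The first part of Proposition \ref{prop:mom} holds for all values of $(\beta_0,w)$. Differentiating it and integrating over $\gamma$ gives
$$\E[mS_\beta'|X]=-R(X),\qquad\E[mS_w'|X]=0.$$
In particular, the columns of $R(X)$ lie in $\col\Omega(X)$. Let $\mathcal K$ be the space of square integrable functions of the form $q(X)'m$. The projection of $S_\beta$ on $\mathcal K$ is $-R(X)'\Omega(X)^+m$. Its variance is $\mathcal I$, which is thus finite.

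\subsubsection*{Part 1}

The scores for the unrestricted law of $(X,\gamma)$ are the $\E[s(X,\gamma)|Y,X]$, with $s$ centered and square integrable. A centered function $\phi(Y,X)$ is orthogonal to all of them if and only if $\E[\phi|X,\gamma]=0$. The $X_t'\beta_0$ are almost surely distinct, so by Proposition \ref{prop:mom} this is equivalent to $\phi\in\mathcal K$. Since $S_w$ is orthogonal to $\mathcal K$, this space is the orthogonal complement of the nuisance tangent space whether or not $w$ is known. The efficient score is therefore the projection of $S_\beta$ on $\mathcal K$, whose variance is $\mathcal I$.

\subsubsection*{Part 2}

If $h'\mathcal Ih=0$, then $R(X)h=0$ almost surely. Let $U$ be the derivative of $V(x;(b,\lambda_0))$ at $b=\beta_0$ in the direction $h=(h^c,h^z)$. Its entries are $\lambda_{0j}(x_t'h)e^{\lambda_{0j}x_t'\beta_0}$. Differentiating $\ell^{J\prime}V=0$ and using \eqref{eq:mu}, we see that the components of $R(x)h$ are $-\int G^A\ell^{J\prime}U\alpha\,d\mu_x$. So \eqref{eq:star} holds with $\theta=\theta_0$.

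By Lemma \ref{lem:ident}, for almost all $x$ there are $a\in(0,\infty)^\tau$, $\tilde a$ and $t$ such that $Ua=V\tilde a$ and, for all $c$,
$$\sum_j\left[a_j\lambda_{0j}(c'h^c+z_t'h^z)-\tilde a_j\right]e^{\lambda_{0j}(c'\beta_0^c+z_t'\beta_0^z)}=0.$$
Each bracket must vanish identically, so $h^c=0$ and $\tilde a_j=a_j\lambda_{0j}z_t'h^z$. Row $s$ of $Ua=V\tilde a$ becomes
$$(z_s-z_t)'h^z\sum_ja_j\lambda_{0j}e^{\lambda_{0j}x_s'\beta_0}=0.$$
Hence $Z_1'h^z=\dots=Z_T'h^z$ almost surely, and $h=0$ by Assumption \ref{as:cont}.2.

\end{document}
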